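# The sharp length of bias-corrected confidence intervals with small coverage error in a class of linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence intervals for a linear functional in a linear inverse problem with a known operator and normal errors of known variance. The coverage probability must be within $\eta$ of its nominal value, uniformly over a given symmetric convex set, such as the set defined by a source condition. Under an irregularity condition on the functional, we determine the minimax expected length up to a factor $1+o(1)$ as $\eta\to0$. It is given by a bias-variance trade-off over finite families of linear estimators, in which covariances are weighted by the kernel $(\operatorname{artanh}u-\operatorname{artanh}v)/(u-v)$. The interval that attains it corrects for bias through a modified Fourier inversion formula. In a model with polynomially decaying singular values, the constant reduces to an extremal problem that depends only on the exponent of the rate.

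**Key Words:** Bias-correction; coverage error; Hardy space; inverse problem; sharp constant; source condition.

## 1 Introduction

Functional linear regression and nonparametric instrumental regression both require the inversion of an operator with small singular values (see Carrasco et al. (2007)). The inversion has to be regularised. At the best level of regularisation, the bias of an estimated functional $\theta$ is typically as large as its standard deviation, so the usual interval does not have its nominal coverage $1-\delta$.

Florens, Horowitz and Van Keilegom (2016), hereafter FHV, build on Hall and Horowitz (2013). They estimate the bias of a spectral cut-off estimator with parameter $\alpha$ by means of a second parameter $\rho=o(\alpha)$. Their Propositions 5.1 and 6.1 state that the coverage of the corrected interval tends to $1-\delta$ at a given value of the unknown function. Besides source conditions, they assume that the bias and the variance have prescribed exact orders, and they restrict the spectrum between $\rho$ and $\alpha$. These assumptions force the variances at $\rho$ and at $\alpha$ to be asymptotically equal. Uniformity and optimality of the length are not addressed.

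Our goal is to find the shortest interval whose coverage error is at most $\eta$, uniformly over a known symmetric convex set. Like FHV, we take the operator as known and the errors as normal with known variance. The results, all for $\eta\to0$, are the following.

1. Under the irregularity condition (2.5), the minimax expected length over all confidence sets is $(1+o(1))\,2(1-\delta)\Omega$, with $\Omega$ defined in (2.4). The $o(1)$ is uniform in the sample size, the operator, the functional and the set (Theorem 6.1).
2. Source conditions and a bound on the unidentified part of $\theta$ suffice for coverage between $1-\delta$ and $1-\delta+\eta$, with an explicit bound on the length. The other assumptions of FHV are not needed (Proposition 7.1).
3. For the polynomial spectrum that FHV use as an illustration, and $\log(1/\eta)=o(n)$, we obtain the optimal length together with its constant (Proposition 7.2). The constant is given by a variational formula, which we have not evaluated in closed form.

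Unlike the interval of FHV, ours uses the radius in the source condition. It is a theoretical benchmark, and we make no claim about its performance for moderate $\eta$.

When coverage is only required to be at least $1-\delta$, optimal lengths are governed by a modulus of continuity. See Donoho (1994), Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018), and, for recent related bounds, Freeman (2026) and Graham and Rotnitzky (2026). That theory does not limit over-coverage. Worst-case coverage error was studied by Hall and Jing (1995), and Calonico et al. (2022) optimise its rate among Wald intervals based on local polynomials. We know of no earlier determination of the sharp constant under a two-sided coverage constraint.

Several of our tools have a history. Analyticity of power functions is classical in the theory of similar tests (Linnik (1968)), and complex analysis gives minimax bounds in Polyanskiy et al. (2017). Our extremal problem was suggested by the analytic discs of Poletsky (1993), and is related to the minimum energy problem of Krein and Nudel'man (1975). Damping part of a boundary by an outer function is a device due to Carleman.

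Section 2 sets out the model and defines $\Omega$, and Section 3 gives a dual description of it. The interval is constructed in Section 4 and its bias correction is analysed in Section 5. Section 6 contains the main theorem, which Section 7 applies to source conditions.

## 2 Linear estimation in a class of linear inverse problems

We observe
$$Y=K\varphi+U,\qquad U\sim N(0,\sigma^2I_n),\tag{2.1}$$
where $K$ is a known bounded linear operator from a Hilbert space $\mathcal E$ to $\mathbb R^n$ and $\sigma$ is known. The two examples of FHV are:

1. *Functional linear regression*, where $(K\varphi)_i=\langle Z_i,\varphi\rangle$ for fixed curves $Z_i$.
2. *Instrumental regression*, where $(K\varphi)_i=E(\varphi(Z)\mid W=W_i)$, the law of $(Z,W)$ is known, and we condition on the instruments.

The parameter of interest is $\theta=\theta(\varphi)=\langle\varphi,\mu\rangle$ for a known $\mu$. We suppose that $\varphi$ lies in a known convex set $\mathcal F=-\mathcal F$. Put $X=Y/\sigma$ and $f_\varphi=K\varphi/\sigma$, so that $X\sim N(f_\varphi,I_n)$. On $\mathbb R^n$ we use the ordinary dot product and Euclidean norm.

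Fix $0<\delta<1$. A measurable confidence set $I$, possibly randomised, has *coverage error at most $\eta$* if
$$\sup_{\varphi\in\mathcal F}\big|P_\varphi(\theta(\varphi)\in I)-(1-\delta)\big|\le\eta .$$
Let $L(\eta)$ be the infimum of $\sup_{\varphi\in\mathcal F}E_\varphi|I|$ over these sets, where $|I|$ is Lebesgue measure. We write $\Lambda=\log(1/\eta)$ and take $\Lambda\ge4$.

The maximal bias of $a\cdot X$ as an estimator of $m\theta$ is
$$b(a,m)=\sup_{\varphi\in\mathcal F}|a\cdot f_\varphi-m\theta(\varphi)| .$$
By convex duality (Donoho (1994)), the modulus of continuity satisfies, for $h>0$,
$$\omega(h):=\sup\{\theta(\varphi):\varphi\in\mathcal F,\ |f_\varphi|\le h\}=\inf_a\{b(a,1)+h|a|\}.\tag{2.2}$$
In particular $\omega(h)/h$ is non-increasing. We assume throughout that $0<\omega(1)<\infty$.

The interval $a\cdot X\pm(b(a,1)+\sqrt{2\Lambda}\,|a|)$ misses $\theta$ with probability at most $\eta$. Reporting it with probability $1-\delta$, and reporting the empty set otherwise, shows that
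$$L(\eta)\le2(1-\delta)\,\omega(\sqrt{2\Lambda}).\tag{2.3}$$

To do better we use several estimators at once. A *family* is a finite collection $(u_j,a_j,m_j)_{j\le J}$ with distinct $u_j\in(-1,1)$, $a_j\in\mathbb R^n$, and real $m_j$ with $\sum_jm_j=1$. Write
$$b_j=b(a_j,m_j),\qquad B=\sum_jb_j,\qquad\bar a=\sum_ja_j,\qquad\kappa(u,v)=\frac{\operatorname{artanh}u-\operatorname{artanh}v}{u-v},$$
with $\kappa(u,u)=1/(1-u^2)$. Taking the infimum over all families, define
$$\Omega=\inf\Big\{B+|\bar a|+\frac2\pi\sqrt{2\Lambda}\,\Big(\sum_{i,j}\kappa(u_i,u_j)\,a_i\cdot a_j\Big)^{1/2}\Big\}.\tag{2.4}$$
Note that $a_i\cdot a_j$ is the covariance of $a_i\cdot X$ and $a_j\cdot X$.

Our irregularity condition is
$$\omega(h_0)\ge\Lambda\,h_0\,\omega(1),\qquad\text{where }h_0=\exp(-\Lambda^{1/8}).\tag{2.5}$$
It holds for small $\eta$ if $\omega(h)\ge c\,h^r\omega(1)$ on $(0,1]$ for some fixed $c>0$ and $r<1$. It excludes a linear modulus, in which case an unbiased estimator is optimal in (2.2) and gives an exact interval.

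In Sections 3 to 6 we fix $\varepsilon\in(0,1)$. Constants $C$, the symbols $O$, $o$ and $\asymp$, and the phrase "for small $\eta$" depend only on $\delta$ and $\varepsilon$, unless stated otherwise.

## 3 Properties of the half-length $\Omega$

Let $\|\cdot\|$ be the $L^2$ norm on $\{u\in\mathbb R:|u|>1\}$, and $\|\cdot\|_2$ the $L^2$ norm on $\mathbb R$. For a family, put
$$A(u)=\sum_j\frac{a_j}{u-u_j},\qquad A_1(u)=\sum_j\frac{u_ja_j}{u-u_j}=uA(u)-\bar a .$$
Since $\int_{|u|>1}(u-v)^{-1}(u-w)^{-1}du=2\kappa(v,w)$, the matrix $(\kappa(u_i,u_j))$ is positive definite, and the last term in (2.4) equals $(2/\pi)\sqrt\Lambda\|A\|$.

We shall work with a penalised version of $\Omega$. With $\Gamma=\Lambda^{1/7}$, let
$$\Omega^+=\inf\Big\{B+\frac2\pi\sqrt\Lambda\,\|A\|+\frac{\sqrt\Lambda}{\Gamma}\big(|\bar a|+\|A_1\|\big)\Big\}.\tag{3.1}$$
Using $B\ge b(\bar a,1)$, and families with $J=1$ and $u_1=0$, we find
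$$\omega(1)\le\Omega\le\Omega^+\le\omega\Big(\frac2\pi\sqrt{2\Lambda}+\frac{\sqrt\Lambda}\Gamma\Big)<2\sqrt\Lambda\,\omega(1).\tag{3.2}$$
The same families show that
$$|m|\,\Omega^+\le b(a,m)+2\sqrt\Lambda\,|a|\qquad\text{for all }a,m.\tag{3.3}$$

Let $\mathcal C_0=\{(f_\varphi,\theta(\varphi)):\varphi\in\mathcal F\}\subset\mathbb R^{n+1}$, with closure $\mathcal C$. By symmetry, $0$ is in the relative interior of $\mathcal C_0$. Hence $c\,\mathcal C\subset\mathcal C_0$ for $0\le c<1$.

Let $\mathcal H$ be the set of $\mathbb C^n$-valued functions in the Hardy space $H^2$ of the upper half-plane whose boundary values are real on $(-1,1)$. These are exactly the functions
$$g(z)=\frac1\pi\int_{|v|>1}\frac{p(v)}{v-z}\,dv$$
with $p$ square integrable and $\mathbb R^n$-valued. Moreover $\operatorname{Im}g$ is the Poisson integral of $p$, and $\|g\|_2^2=2\|p\|^2$ (see Garnett (2007)). Such a $g$ is continuous up to $(-1,1)$, and
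$$\sum_ja_j\cdot g(u_j)=\frac1\pi\int_{|v|>1}p\cdot A,\qquad\sum_ja_j\cdot u_jg(u_j)=\frac1\pi\int_{|v|>1}p\cdot A_1.\tag{3.4}$$

**Proposition 3.1.** *There are $x\in\mathbb R^n$ and $g_0,g_1\in\mathcal H$ with*
$$|x|\le\sqrt\Lambda/\Gamma,\qquad\|g_0\|_2\le\sqrt{8\Lambda},\qquad\|g_1\|_2\le\pi\sqrt{2\Lambda}/\Gamma,$$
*such that $f(z)=x+g_0(z)+zg_1(z)$ satisfies $(f(u),\Omega^+)\in\mathcal C$ for all $u\in(-1,1)$.*

**Proof.** The triples obeying the three bounds form a weakly compact convex set, on which each $f(u)$ is weakly continuous. It is therefore enough to meet the requirement at finitely many points $u_1,\dots,u_J$.

Suppose that this is impossible. The compact convex set of the vectors $(f(u_j),\Omega^+)_{j\le J}$ can then be strictly separated from $\mathcal C^J$. So there are $(a_j,m_j)$ with
$$\min_f\sum_j\big(m_j\Omega^+-a_j\cdot f(u_j)\big)>\sum_jb(a_j,m_j).$$
By (3.4), this says that $\Omega^+\sum_jm_j$ is strictly larger than the expression in braces in (3.1). Hence $\sum_jm_j>0$, and dividing by this sum contradicts (3.1). $\square$

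Under (2.5), the function $f$ can be made to pass very close to the origin at almost no cost.

**Proposition 3.2.** *Assume (2.5), and put $\chi=1-\varepsilon$ and $s_*=\chi^4\Omega^+$. For small $\eta$ there are $x_*\in\mathbb R^n$, $g\in\mathcal H$ and $y\asymp\Lambda^{1/8}$ such that*
$$|x_*|\le2/\sqrt\Lambda,\qquad\|g\|_2^2\le8\chi^2\Lambda,\qquad g(iy)=0,$$
*and $(x_*+g(u),s_*)\in\mathcal C_0$ for all $u\in(-1,1)$. Moreover $\Omega\ge\chi^4\Omega^+$.*

**Proof.** By (2.5) and (3.2), $\omega(h_0)>\frac12\sqrt\Lambda\,h_0\Omega^+$. Rescaling a nearly extremal $\varphi$ in (2.2) gives $x'\in\mathbb R^n$ with $|x'|\le2/\sqrt\Lambda$ and $h_0(x',\Omega^+)\in\mathcal C$.

On the upper half-plane, define
$$\zeta(z)=\frac{\sqrt{4-z^2}-2}{\sqrt{4-z^2}+2},$$
where the root has positive real part. Then
$$|\zeta|\le1,\qquad|1-\zeta(z)|\le4/|z|,\qquad\zeta\text{ is real with }|\zeta|\le e^{-2}\text{ on }(-1,1).\tag{3.5}$$
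The second inequality holds because $|z|^2=|\zeta|\,|\sqrt{4-z^2}+2|^2$.

Let $N=\lceil\Lambda^{1/8}\rceil$, $w=\zeta^N$ and
$$e(z)=\frac{1-w}{1-\chi w}\cdot\frac{1-w/\chi}{1-\chi w}.$$
Each factor has modulus at most $1/\chi$. By (3.5), $|e(z)|\le CN/|z|$, and on $(-1,1)$ the function $e$ is real with $|1-e|\le Ch_0^2$. Also $e(iy)=0$ at the point where $\zeta(iy)=\chi^{1/N}$, and this point satisfies $y\asymp N$.

With $f$ from Proposition 3.1, put $\tilde g=e\,(f-x')$. Then $\tilde g\in\mathcal H$, $\tilde g(iy)=0$ and
$$\|\tilde g\|_2\le\chi^{-2}\|g_0\|_2+C\sqrt N\,|x-x'|+CN\|g_1\|_2\le(\chi^{-2}+o(1))\sqrt{8\Lambda},$$
because $N/\Gamma\to0$. For $u\in(-1,1)$,
$$(x'+\tilde g(u),\Omega^+)=e(u)\,(f(u),\Omega^+)+(1-e(u))\,(x',\Omega^+)\in(1+Ch_0)\,\mathcal C .$$
Hence $x_*=\chi^4x'$ and $g=\chi^4\tilde g$ have the stated properties.

Finally, (3.4) shows that every family satisfies
$$s_*=\sum_jm_js_*\le\sum_j\big\{b_j+a_j\cdot(x_*+g(u_j))\big\}\le B+|\bar a|+\frac2\pi\sqrt\Lambda\,\|A\|.$$
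So $\Omega\ge s_*$. $\square$

## 4 Confidence intervals

Fix once and for all an infinitely differentiable distribution function $G$ with $G(0)=0$ and $G(1)=1$, and let $\hat G(\xi)=\int e^{-i\xi z}dG(z)$. The inversion formula of Gil-Pelaez (1951) reads
$$G(z)=\frac12+\frac1{2\pi}\int_{\mathbb R}\operatorname{Im}\big[e^{i\xi z}\hat G(\xi)\big]\frac{d\xi}\xi.\tag{4.1}$$
With a linear statistic in place of $z$, this is a smoothed one-sided test. We correct it for bias by making the phase $\xi z$ non-linear in $\xi$. Condition (2.5) is not used in this section or the next.

The procedure has four steps.

**1. Choice of the estimators.** Take a family for which the expression in (3.1) is at most $(1+\varepsilon)\Omega^+$, and divide each $u_j$ by $1+\varepsilon$. This multiplies $\|A\|^2$ by at most $1+\varepsilon$ and does not increase $\|A_1\|$. From now on all notation refers to the new family. Put
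$$\hat\theta=\bar a\cdot X,\qquad t=(1+\varepsilon)^3\Omega^+,\qquad\nu=\frac{4\Lambda}{\pi(t-B)},\qquad T=\varepsilon\nu t .$$
Since $t-B\ge(2/\pi)\sqrt\Lambda\|A\|+\varepsilon\Omega^+$, we have
$$\nu\|A\|\le2\sqrt\Lambda,\qquad\nu t\asymp T\asymp\Lambda,\qquad|\bar a|+\|A_1\|\le\frac{\Gamma t}{\sqrt\Lambda},\qquad|u_j|\le\frac1{1+\varepsilon}.\tag{4.2}$$

**2. Calculation of the phase.** Let $d(v)=\Lambda$ for $|v|<1$ and $d(v)=\nu^2|A(v)|^2/2$ for $|v|>1$. Denote its Hilbert transform by $Hd(u)=\pi^{-1}\,\mathrm{p.v.}\!\int d(v)(u-v)^{-1}dv$. For a candidate value $s$ of $\theta$ and $|u|>1$, put
$$\Theta^\pm_s(u)=\nu\sum_j\frac{\pm(a_j\cdot X-m_js)-b_j}{u-u_j}-Hd(u).$$

**3. Calculation of the inclusion probabilities.** Let $\mathcal W=[\hat\theta-4\Gamma t,\hat\theta+4\Gamma t]$ and
$$D^\pm(s)=\frac12+\frac1{2\pi}\int_{-1}^1\operatorname{Im}\big[e^{i\Theta_s^\pm(1/x)}\hat G(Tx)\big]\frac{dx}x,$$
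$$c(s)=(1-\delta+\eta/2)\big\{1-(1-\Lambda^{-1/5})(D^+(s)+D^-(s))\big\}1_{\mathcal W}(s).$$
With TV denoting total variation on $\mathbb R$, check that
$$c>0\text{ on }\mathcal W,\qquad\mathrm{TV}(c)\le2,\qquad\int c\le2(1-\delta)(1+\varepsilon)^2t.\tag{4.3}$$
If the check fails, replace $c$ by $\Lambda^{-1/5}1_{\mathcal W}$, which satisfies (4.3) for small $\eta$.

**4. Calculation of the interval.** Let $c^+(s)$ and $c^-(s)$ be the positive and negative variations of $c$ on $(-\infty,s]$. Let $\ell$ rise linearly from $0$ to $1-\mathrm{TV}(c)/2$ on $[\hat\theta-t,\hat\theta+t]$, and be constant on either side. With $V$ uniform on $(0,1)$ and independent of $Y$, report
$$I=\{s:\ c^-(s)+\ell(s)<V\le c^+(s)+\ell(s)\}.$$

The two functions $c^\pm+\ell$ are non-decreasing from $0$ to $1$, and their difference is $c$. They are continuous except at the endpoints of $\mathcal W$. So $I$ is a subinterval of $\mathcal W$, and
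$$P(s\in I\mid Y)=c(s).\tag{4.4}$$
It is not empty, because it contains the first point at which $c^++\ell$ reaches $V$.

## 5 Properties of the bias correction

We first show that the statistics $D^\pm$ have a negligible mean at the true value, whatever the biases of the estimators are.

**Proposition 5.1.** *Uniformly in $\varphi\in\mathcal F$, we have $E_\varphi D^\pm(\theta)=o(\eta)$.*

**Proof.** Let $e_j=a_j\cdot f_\varphi-m_j\theta$, so that $|e_j|\le b_j$. Let $\Pi$ be the finite non-negative measure that has density $d/\pi$ and, in addition, mass $\nu(b_j\mp e_j)$ at each $u_j$. The function
$$\Psi(z)=\exp\Big(-i\int\frac{\Pi(dv)}{z-v}\Big)$$
is analytic and bounded by one in the upper half-plane. Its boundary values are
$$\Psi(u)=\exp\Big(i\nu\sum_j\frac{\pm e_j-b_j}{u-u_j}-iHd(u)-d(u)\Big).$$
The variable $\Theta^\pm_\theta(u)$ is normal with variance $\nu^2|A(u)|^2=2d(u)$. Therefore
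$$\Psi(u)=E_\varphi e^{i\Theta_\theta^\pm(u)}\ \text{ for }|u|>1,\qquad|\Psi(u)|=\eta\ \text{ for almost all }|u|<1.\tag{5.1}$$

The function $d(1/y)/y^2$ is real-analytic on $(-1,1)$. The substitution $v=1/y$ thus shows that $z\int\Pi(dv)/(z-v)$ stays bounded as $z\to\infty$ in the closed upper half-plane. The bound may depend on the family, and we use it only for the following two qualitative facts.

First, the integrand defining $D^\pm(s)$ is bounded by a multiple of $1+|X|+|s|$. So $D^\pm$ is well defined and Fubini's theorem applies.

Second, $(\Psi(1/x)-1)/x$ is bounded by a multiple of $1/(1+|x|)$ in the lower half-plane, and so belongs to $H^2$ there. The same is true of $\hat G(Tx)$ by the Paley-Wiener theorem. The product of two such $H^2$ functions has integral zero over $\mathbb R$. Taking imaginary parts and using (4.1) at $z=0$, we get
$$\frac12+\frac1{2\pi}\int_{\mathbb R}\operatorname{Im}\big[\Psi(1/x)\hat G(Tx)\big]\frac{dx}x=G(0)=0 .$$
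Splitting the integral at $|x|=1$ and applying (5.1) gives
$$|E_\varphi D^\pm(\theta)|\le\eta\int_{|\xi|>T}|\hat G(\xi)|\frac{d\xi}{|\xi|}=o(\eta).\qquad\square$$

Next we show that $D^\pm$ is close to an ordinary smoothed test. By (4.2), $\int d\le4\Lambda$, so $t'=B+(\pi\nu)^{-1}\int d$ lies in $(0,t]$. Put
$$G^\pm(s)=G\Big(\frac{\pm(\hat\theta-s)-t'}{\varepsilon t}\Big).$$

**Proposition 5.2.** *For each $\varphi\in\mathcal F$ there is an event $\mathcal A$ with $P_\varphi(\mathcal A^c)\le3\eta^4$ on which $\theta\in\mathcal W$ and*
$$\sup_{s\in\mathcal W}\Big\{|(D^\pm-G^\pm)(s)|+t\,|(D^\pm-G^\pm)'(s)|\Big\}\le C\Lambda^{-3/14}.$$
*Moreover $E_\varphi D^\pm(\theta)^2\le C$.*

**Proof.** Let $Z=X-f_\varphi$ and
$$\mathcal A=\{|\bar a\cdot Z|\le3\Gamma t,\ \|A_1\cdot Z\|\le4\Gamma t\}.$$
The map $Z\mapsto\|A_1\cdot Z\|$ has Lipschitz constant and mean at most $\|A_1\|$. Gaussian concentration and (4.2) give $P_\varphi(\mathcal A^c)\le3e^{-9\Lambda/2}$. On $\mathcal A$ we have $|\hat\theta-\theta|\le B+3\Gamma t\le4\Gamma t$.

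Let $M(u)=\sum_ju_jm_j/(u-u_j)$. For $|u|>1$, the last part of (4.2) gives $b(A_1(u),M(u))\le CB/|u|$. Applying (3.3) to the pair $(A_1(u),M(u))$ and using (4.2), we obtain
$$\|M\|\le C\Gamma.\tag{5.2}$$

Since $u/(u-v)=1+v/(u-v)$ and $vA(v)=\bar a+A_1(v)$, we can write
$$u\,\Theta_s^\pm(u)=\nu\big(\pm(\hat\theta-s)-t'\big)+\Delta_1(u)+\Delta_2(u),$$
where
$$\Delta_1=\pm\nu A_1\cdot Z\pm\nu(\theta-s)M+\nu\sum_j\frac{u_j(\pm e_j-b_j)}{u-u_j}-H\Big[\Lambda v1_{|v|<1}+\frac{\nu^2}2A\cdot\bar a\,1_{|v|>1}\Big],$$
$$\Delta_2=-H\Big[\frac{\nu^2}2A\cdot A_1\,1_{|v|>1}\Big].$$
The transform $H$ is an isometry of $L^2$. By (4.2) and (5.2),
$$\|\Delta_1\|\le\nu\|A_1\cdot Z\|+C\Gamma\Lambda\,(1+|s-\theta|/t).\tag{5.3}$$
This is at most $C\Gamma^2\Lambda$ on $\mathcal A$ when $s\in\mathcal W$.

The function transformed in $\Delta_2$ has $L^1$ norm at most $C\Gamma\Lambda$. As $H$ is of weak type $(1,1)$, the set $\{|\Delta_2|>z\}$ has measure at most $C\Gamma\Lambda/z$. Integrating in $z$ gives
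$$\int_{|u|\le S}|\Delta_2|^{1/2}du\le C(\Gamma\Lambda S)^{1/2}\qquad\text{for all }S>0.\tag{5.4}$$

Let $k(\xi)=(1+|\xi|)|\hat G(\xi)|$, which is at most $C\min(1,\xi^{-2})$, and consider
$$\mathcal J=\int_{|u|>1}\min\Big(2,\frac{|\Delta_1+\Delta_2|}{|u|}\Big)\,k(T/u)\,\frac{du}{|u|}.$$
The minimum is at most $|\Delta_1/u|+|2\Delta_2/u|^{1/2}$. Hence
$$\mathcal J\le C\int_{|u|>1}\Big\{\frac{|\Delta_1|}{\max(|u|,T)^2}+\frac{|\Delta_2|^{1/2}}{\max(|u|,T)^{3/2}}\Big\}du\le\frac{C\|\Delta_1\|}{T^{3/2}}+\frac{C(\Gamma\Lambda)^{1/2}}T.\tag{5.5}$$
Here we used the Cauchy-Schwarz inequality for the first term, and (5.4) with $S=T,2T,4T,\dots$ for the second.

Formula (4.1) with $\xi=Tx$ represents $G^\pm(s)$ in the same way as $D^\pm(s)$, but with phase $\nu x(\pm(\hat\theta-s)-t')$ and integration over $\mathbb R$. Subtracting the two representations gives
$$|D^\pm-G^\pm|\le\mathcal J+C/T.\tag{5.6}$$
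We have $\partial_s\Theta^\pm_s(1/x)=\mp\nu x(1+M(1/x))$. Differentiating both representations therefore gives
$$\varepsilon t\,|(D^\pm-G^\pm)'|\le\mathcal J+T\int_{|u|>1}|M(u)|\,|\hat G(T/u)|\frac{du}{u^2}+\frac CT\le\mathcal J+\frac{C\|M\|}{\sqrt T}+\frac CT .$$
On $\mathcal A$ and for $s\in\mathcal W$, both bounds are at most $C\Gamma^2/\sqrt\Lambda=C\Lambda^{-3/14}$.

Finally, (5.3), (5.5) and (5.6) also hold off $\mathcal A$. At $s=\theta$ they give $|D^\pm(\theta)|\le C+C\nu\|A_1\cdot Z\|T^{-3/2}$, whose second moment is bounded by (4.2). $\square$

## 6 Coverage error and length

We can now state the main result.

**Theorem 6.1.** *Consider model (2.1), with $\mathcal F$ convex and symmetric and $0<\omega(1)<\infty$. Fix $\delta\in(0,1)$. The following statements hold as $\eta\to0$, uniformly in $n,K,\sigma,\mu$ and $\mathcal F$.*

*(i) We have*
$$L(\eta)\le(1+o(1))\,2(1-\delta)\,\omega\Big(\frac2\pi\sqrt{2\Lambda}\Big).$$

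*(ii) If (2.5) holds, then*
$$L(\eta)=(1+o(1))\,2(1-\delta)\,\Omega .$$
*The lower bound already holds for the expected length at $\varphi=0$.*

*The upper bounds are attained by almost surely non-empty intervals whose coverage lies in $[1-\delta,1-\delta+\eta]$ for every $\varphi\in\mathcal F$. If $K\varphi$ and $\theta(\varphi)$ are bounded on $\mathcal F$, these intervals can be taken non-randomised.*

**Proof.** *Upper bounds.* The function $1-G^+-G^-$ is unimodal, takes values in $[0,1]$, and vanishes when $|s-\hat\theta|\ge(1+\varepsilon)t$. By Proposition 5.2, on $\mathcal A$ and for $s\in\mathcal W$, the function first computed in step 3 satisfies
$$\frac{c(s)}{1-\delta+\eta/2}=\Lambda^{-1/5}+(1-\Lambda^{-1/5})(1-G^+-G^-)(s)+O(\Lambda^{-3/14}).$$
The remainder, extended by zero outside $\mathcal W$, has total variation $O(\Gamma\Lambda^{-3/14})=o(1)$. Since $3/14>1/5$ and $\Gamma\Lambda^{-1/5}\to0$, the check (4.3) succeeds on $\mathcal A$ for small $\eta$.

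By (4.4) the coverage probability is $E_\varphi c(\theta)$. It differs from
$$(1-\delta+\eta/2)\big\{1-(1-\Lambda^{-1/5})E_\varphi(D^++D^-)(\theta)\big\}$$
by at most $E_\varphi[(2+|D^+(\theta)|+|D^-(\theta)|)1_{\mathcal A^c}]$. This is at most $C\eta^2$, by Proposition 5.2 and the Cauchy-Schwarz inequality. Proposition 5.1 now shows that the coverage is $1-\delta+\eta/2+o(\eta)$.

By (4.3) and (4.4),
$$E_\varphi|I|\le2(1-\delta)(1+\varepsilon)^5\,\Omega^+.$$
As $\varepsilon$ is arbitrary, (i) follows from (3.2). The upper bound in (ii) follows from Proposition 3.2.

*Lower bound.* Let $I$ be any confidence set with coverage error at most $\eta$. Take $x_*,g,y,s_*$ from Proposition 3.2. Let $p$ be the boundary value of $\operatorname{Im}g$, so that $\|p\|^2\le4\chi^2\Lambda$. Fix $|s|\le s_*$, put $F(z)=(s/s_*)(x_*+g(z))$, and define
$$Q(z)=\int_{\mathbb R^n}\big\{P(s\in I\mid X=x)-(1-\delta)\big\}\,\frac{e^{-(x-F(z))\cdot(x-F(z))/2}}{(2\pi)^{n/2}}\,dx ,$$
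where the dot product is extended bilinearly.

The function $Q$ is analytic in the upper half-plane and continuous up to $(-1,1)$. For $u\in(-1,1)$ we have $(F(u),s)\in\mathcal C_0$, and therefore $|Q(u)|\le\eta$. Let $\mathcal P$ be the Poisson integral of $|p|^2/2$. By Jensen's inequality,
$$\log|Q|\le|\operatorname{Im}g|^2/2\le\mathcal P .$$
So $\log|Q|-\mathcal P$ is subharmonic and non-positive, and its upper limit on $(-1,1)$ is at most $-\Lambda$.

By the two-constants theorem (see Ransford (1995)), this function is at most $-\Lambda$ times the harmonic measure of $(-1,1)$. At $iy$ the harmonic measure is $(2/\pi)\arctan(1/y)$, and $\mathcal P(iy)\le\|p\|^2/(2\pi y)$. Since $y\asymp\Lambda^{1/8}$,
$$\log|Q(iy)|\le\frac{2\Lambda}{\pi y}\big(\chi^2-y\arctan(1/y)\big)\to-\infty .$$

The vector $F(iy)=(s/s_*)x_*$ is real and has norm at most $2/\sqrt\Lambda$. The law $N(F(iy),I_n)$ is thus within $o(1)$ of $N(0,I_n)$ in total variation. It follows that $P_0(s\in I)=1-\delta+o(1)$, uniformly in $|s|\le s_*$. Integrating in $s$, as in Pratt (1961), we get
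$$E_0|I|\ge2(1-\delta-o(1))\,\chi^4\Omega^+\ge2(1-\delta-o(1))\,(1-\varepsilon)^4\,\Omega .$$

*Removal of the randomisation.* We follow the idea of Dvoretzky et al. (1951). Let $\mathcal C$ be compact, and keep the problem and $\eta$ fixed. Let $I_N$ be the interval of Section 4 with $V$ replaced by the fractional part $V_N$ of $NX_1$. For every Borel function $q:\mathbb R^n\to[0,1]$ we have $P(V_N\le q(X))\to Eq(X)$ as $N\to\infty$. This follows from the Riemann-Lebesgue lemma for simple $q$, and by uniform approximation in general.

Take any sequence $\varphi_N\in\mathcal F$, and pass to a subsequence along which $(f_{\varphi_N},\theta(\varphi_N))\to(f,\theta)$. The laws of $X$ then converge in total variation. Almost surely $\theta$ is not an endpoint of $\mathcal W$: either $\hat\theta$ has a density, or $\hat\theta=0$ and $|\theta|\le t$. So $(c^\pm+\ell)(\theta(\varphi_N))\to(c^\pm+\ell)(\theta)$ almost surely, and the coverage probabilities of $I_N$ and $I$ at $\varphi_N$ differ by a quantity tending to zero.

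The same holds for the probabilities of containing any fixed $s$. It then holds for the expected lengths by dominated convergence, since $I_N\subset\mathcal W$. Hence $I_N$ has the required properties for large $N$. $\square$

Compare part (i) with (2.3). At the length at which the rule behind (2.3) guarantees coverage error $\eta$, the corrected interval guarantees $\eta^{\pi^2/4}$, up to a factor $1+o(1)$ in the length. One estimator suffices for this gain. Part (ii) identifies all that can be gained beyond it.

## 7 Application to source conditions

Let $(\lambda_j,\varphi_j,\psi_j)$ be the singular system of $K$ when $\mathbb R^n$ carries the scalar product $n^{-1}\sum_ia_ia_i'$, as in FHV. Then $|f_\varphi|^2=n\sigma^{-2}\sum_j\lambda_j^2\langle\varphi,\varphi_j\rangle^2$. For $\beta>0$ and $0<\gamma<1$, put
$$r=\frac{\beta+\gamma}{\beta+1}.$$

### 7.1 Arbitrary spectrum

**Proposition 7.1.** *Suppose that $\sum_{\lambda_j>0}\langle\mu,\varphi_j\rangle^2/\lambda_j^{2\gamma}\le R_\mu^2$. Let $\mathcal F$ be the set of $\varphi$ with*
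$$\sum_{\lambda_j>0}\frac{\langle\varphi,\varphi_j\rangle^2}{\lambda_j^{2\beta}}\le R^2,\qquad\Big|\sum_{\lambda_j=0}\langle\varphi,\varphi_j\rangle\langle\mu,\varphi_j\rangle\Big|\le b_0 ,$$
*and suppose that $\theta$ is not identically zero on $\mathcal F$. For small $\eta$ and every $n$, there is a non-randomised interval whose coverage lies in $[1-\delta,1-\delta+\eta]$ on $\mathcal F$, and whose expected length is at most*
$$(1+o(1))\,2(1-\delta)\Big\{b_0+R_\mu R^{1-r}\Big(\frac{8\sigma^2\Lambda}{\pi^2n}\Big)^{r/2}\Big\}.$$

**Proof.** Since $\gamma=r-\beta(1-r)$, the Cauchy-Schwarz and Hölder inequalities give $\omega(h)\le b_0+R_\mu R^{1-r}(\sigma h/\sqrt n)^r$. Apply Theorem 6.1(i). $\square$

The term $b_0$ bounds what FHV call the bias due to under-identification, which they assume to be negligible. Their interval has length of order $n^{-r/2}$. The additional factor $\Lambda^{r/2}$ here can grow arbitrarily slowly if one only wants the coverage error to vanish.

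### 7.2 Polynomially decaying spectrum

Fix $k,\beta,R,\sigma>0$ and $0<\gamma<1$ with $q=2k(\beta+1)>1$. Let $\lambda_j=j^{-k}$ for $j\le n$ and $\lambda_j=0$ for $j>n$, and let
$$\langle\mu,\varphi_j\rangle^2=j^{-2k\gamma-1},\qquad\mathcal F=\Big\{\varphi:\sum_{j\ge1}j^{2k\beta}\langle\varphi,\varphi_j\rangle^2\le R^2\Big\}.\tag{7.1}$$
This is the illustration at the end of Section 5 of FHV, with their small extra exponent absorbed into $\gamma$. Here the ratio of the variances at $\rho$ and at $\alpha$ diverges when $\alpha^2\asymp n^{-1/(\beta+1)}$ and $\rho=o(\alpha)$. So their assumptions cannot all hold in this model.

Take distinct $u_1,\dots,u_J\in(-1,1)$ and positive weights $w_1,\dots,w_J$ with sum one. Let $\mathbf K$ be the matrix $(\sqrt{w_iw_j}\,\kappa(u_i,u_j))_{i,j}$ and $\mathbf w$ the vector $(\sqrt{w_j})_j$. Define
$$S_r=\sup_{J,u,w}\ \mathbf w^t\,\mathbf K^{-r}\,\mathbf w .$$

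**Proposition 7.2.** *We have $1<S_r<\infty$ for $0<r<1$. In model (7.1), if $n\to\infty$, $\eta\to0$ and $\log(1/\eta)=o(n)$, then*
$$L(\eta)\sim2(1-\delta)\Big\{\frac{\pi}{q\,S_r\,r^r(1-r)^{1-r}\sin\pi r}\Big\}^{1/2}R^{1-r}\Big(\frac{8\sigma^2\log(1/\eta)}{\pi^2n}\Big)^{r/2}.$$

**Proof.** Constants in this proof may depend on the fixed parameters of (7.1).

*Bounds on $S_r$.* By (3.5), the scalar function $g=1-\zeta^N$ lies in $\mathcal H$, with $\|g\|_2^2\le CN$ and $|1-g|\le e^{-2N}$ on $(-1,1)$. Write $1=(1-g)+g$ and use (3.4) with $a_j=\sqrt{w_j}\,y_j$. For $y\in\mathbb R^J$ and $z>0$ this gives
$$\mathbf w^ty\le e^{-2N}|y|+C(N\,y^t\mathbf Ky)^{1/2}\le\big(e^{-4N}/z+CN\big)^{1/2}\big(y^t(\mathbf K+z)y\big)^{1/2}.$$
Choosing $N=\lceil\log(e/z)\rceil$ shows that $\mathbf w^t(\mathbf K+z)^{-1}\mathbf w\le C\log(e/z)$ for $z\le1$. The same quantity is always at most $1/z$. Since
$$\mathbf K^{-r}=\frac{\sin\pi r}\pi\int_0^\infty z^{-r}(\mathbf K+z)^{-1}dz,$$
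we obtain $S_r<\infty$.

Next take $u=(0,\frac12)$ and $w=(1-v,v)$ with $v\to0$. One eigenvalue of $\mathbf K$ is $1+O(v)$ and the other is of exact order $v$. The squared component of $\mathbf w$ on the second eigenvector is asymptotic to $v(\kappa(0,\frac12)-1)^2$, and $\kappa(0,\frac12)>1$. So $\mathbf w^t\mathbf K^{-r}\mathbf w\ge1-Cv+v^{1-r}/C$, which exceeds one for small $v$.

*Reduction of (2.4).* Let $h^2=8\Lambda/\pi^2$ and $\Sigma^2=\sum_{i,j}\kappa(u_i,u_j)a_i\cdot a_j$. Let $\Omega_0=\inf(B+h\Sigma)$, which is (2.4) without the term $|\bar a|$. Put
$$c_l=Rl^{-k\beta}\langle\mu,\varphi_l\rangle,\qquad x_l=\frac{\sqrt n\,Rl^{-k\beta}\lambda_l}\sigma,\qquad\Phi(z)=\sum_{l\ge1}\frac{c_l^2\,z}{z+x_l^2}.$$
Let $a^{(l)}$ be the coordinates of $a$ in the basis $\psi_l/\sqrt n$, with $a^{(l)}=0$ for $l>n$. Then $b(a,m)^2=\sum_l(mc_l-x_la^{(l)})^2$. By the Cauchy-Schwarz inequality,
$$(B+h\Sigma)^2=\inf_{z>0,\,w}\,(1+h^2/z)\Big(\sum_jb_j^2/w_j+z\Sigma^2\Big).$$

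Substitute $m_j=\sqrt{w_j}\,y_j$ and $a_j^{(l)}=\sqrt{w_j}\,v_{lj}$. The last bracket becomes
$$\sum_l\big(|c_ly-x_lv_l|^2+z\,v_l^t\mathbf Kv_l\big).$$
Diagonalising $\mathbf K$ shows that its minimum over the $v_l$ is $y^t\Phi(z\mathbf K)y$. Minimising this subject to $\mathbf w^ty=1$ gives
$$\Omega_0^2=\inf_{z,J,u,w}\frac{1+h^2/z}{\mathbf w^t\,\Phi(z\mathbf K)^{-1}\mathbf w}.\tag{7.2}$$
The same calculation applied to (2.2) gives $\omega(s)^2=\inf_z(1+s^2/z)\Phi(z)$. As $\Phi(z)$ increases and $\Phi(z)/z$ decreases,
$$\Phi(s^2)\le\omega(s)^2\le2\Phi(s^2).\tag{7.3}$$

*Asymptotics.* Define $\Phi_\infty$ like $\Phi$, but with $\lambda_l=l^{-k}$ for all $l$. Then $\Phi_\infty\le\Phi\le\Phi_\infty+Cn^{-qr}$. The function $\Phi_\infty$ depends only on $z/n$, and a Riemann sum approximation gives
$$\Phi_\infty(z)\sim d_nz^r\quad\text{as }z/n\to0,\qquad d_n=\frac{\pi R^2}{q\sin\pi r}\Big(\frac{\sigma^2}{nR^2}\Big)^r .$$
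With (7.3), this shows that $\omega(s)\ge s^r\omega(1)/C$ for $s\le1$. So (2.5) holds for small $\eta$.

Note that
$$\inf_{z>0}(1+h^2/z)z^r=\frac{h^{2r}}{r^r(1-r)^{1-r}}=:\Xi,$$
with the infimum attained at $z=h^2(1-r)/r$. Take this $z$ in (7.2) and keep $J,u,w$ fixed. The resulting family satisfies
$$(B+h\Sigma)^2\le(1+o(1))\,\frac{d_n\Xi}{\mathbf w^t\mathbf K^{-r}\mathbf w}.$$
For fixed $u$, positive definiteness gives $|\bar a|=O(\Sigma)=o(h\Sigma)$. Optimising over $J,u,w$ yields $\Omega^2\le(1+o(1))d_n\Xi/S_r$.

Conversely, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $1/\Phi(z)\le(1+\varepsilon)/(d_nz^r)+C_\varepsilon$ for all $z>0$ and all $n$. The denominator in (7.2) is therefore at most
$$\frac{(1+\varepsilon)S_r}{d_nz^r}+C_\varepsilon\le(1+2\varepsilon)\max\Big(\frac{S_r}{d_nz^r},\frac{C_\varepsilon}\varepsilon\Big).$$
Since $d_n\Xi\to0$, we get $\Omega^2\ge\Omega_0^2\ge d_n\Xi/((1+2\varepsilon)S_r)$ for large $n$. Thus $\Omega^2\sim d_n\Xi/S_r$, and Theorem 6.1(ii) completes the proof. $\square$

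The same calculation gives $\omega(h)^2\sim d_n\Xi$. In model (7.1) the optimal length is therefore asymptotically $(2/\pi)^rS_r^{-1/2}$ times the bound (2.3). Because $S_r>1$, it is also strictly smaller than the bound of Theorem 6.1(i). Finally, no confidence set in this model can have both a uniformly vanishing coverage error and expected length $O(n^{-r/2})$.
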